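\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\her}{\widehat{er}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}
\title{A Short Proof of PAC-Bayes Bounds for Meta-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A meta-learner uses observed tasks to choose a prior for future ones. Liu, Lu, Yan and Zhang bounded the resulting generalization error by combining two single-task PAC-Bayes theorems with a union bound over tasks. We give a short, self-contained proof of their $\lambda$, quadratic, variational and data-dependent-prior bounds, with the same constants. It applies one elementary lemma twice. It needs neither the PAC-Bayes relative entropy bound, nor Stirling's formula, nor Pinsker's inequalities, nor a union bound. The argument also gives a stronger inequality, whose task-level terms contain neither the hyper-posterior divergence nor the confidence parameter.
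\end{abstract}

\section{Introduction}

\IEEEPARstart{L}{earning} from a small sample becomes easier when related tasks have been solved before. Meta-learning models this situation by drawing past and future tasks from one environment \cite{baxter}. How well does knowledge extracted from finitely many tasks, each with finitely many examples, carry over to a new task? PAC-Bayes theory answers with bounds that can be computed from the training data.

For a single task, the theory begins with McAllester \cite{mcallester} and the relative entropy bound \cite{seeger}. Maurer \cite{maurer04} obtains the now standard term $\log(2\sqrt m/\delta)$ for samples of size $m\ge8$, by a reduction to Bernoulli variables and Stirling's formula. The remaining sizes are checked by computation in \cite{germain}. Pinsker's inequality and its refined form then give the $\lambda$ bound \cite{thiemann}, the quadratic bound \cite{perez} and the variational bound \cite{dziugaite}. The constant $2\sqrt m$ can also be reached through the Krichevsky--Trofimov redundancy bound \cite{willems}, or through a regret bound for coin betting \cite{jang}.

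A more elementary approach starts from an exponential moment with a free parameter, which is usually tuned by a union bound over a grid \cite{catoni}. Averaging over the parameter is the method of mixtures \cite{robbins}. Joint priors on a hypothesis and such a parameter are used in \cite{koolen} for prediction with expert advice and in \cite{balsubramani} for PAC-Bayes martingale bounds.

For meta-learning, PAC-Bayes bounds are introduced in \cite{pentina}. Amit and Meir \cite{amit} control the true error of each observed task, control the environment separately, and intersect the resulting events. Liu, Lu, Yan and Zhang \cite{liu} use this scheme to obtain the four bounds studied here. The strongest is their variational bound \cite[Theorem~3]{liu}, from which the other three follow. The scheme is extended to general convex comparison functions in \cite{rezazadeh}. Bounds that treat the observed tasks jointly, and so depend more mildly on the hyper-posterior, are given in \cite{rothfuss,zakerinia24,zakerinia25}. A different strategy is due to Maurer \cite{maurer05}, who estimates across tasks an observable quantity that dominates the risk on average. Similarly, \cite{riou} uses the within-task PAC-Bayes objective as a meta-level loss to bound the expected excess risk of Gibbs learners.

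We combine the joint prior of \cite{koolen,balsubramani} with the strategy of \cite{maurer05,riou}. Both ideas belong to those works. Our contributions are the following.
\begin{itemize}
\item We prove the single-task variational bound directly, with the constant $2\sqrt m$ for every $m\ge1$. The factor $\sqrt m$ is a ratio of two interval lengths, and the factor $2$ is an upper bound on $e^{2/3}$.
\item We apply this bound a second time, using its own clipped right-hand side as the loss. This gives a stronger form of the meta-learning variational bound.
\item We deduce all four bounds of \cite{liu}. For the data-dependent prior, we also show that the sample size must count only the held-out examples.
\end{itemize}

Section~\ref{sec:pre} fixes the notation and proves two standard inequalities. Section~\ref{sec:main} contains the main proof, and Section~\ref{sec:dp} treats data-dependent priors. Section~\ref{sec:comp} compares the argument with earlier ones. Section~\ref{sec:con} concludes.

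\section{Preliminaries: PAC-Bayes setting}\label{sec:pre}

Let $\mathcal Z$ be a sample space, $\mathcal H$ a hypothesis space and $\ell:\mathcal H\times\mathcal Z\to[0,1]$ a loss. All spaces are standard Borel and all maps are measurable. Logarithms are natural, and $D(\cdot\|\cdot)$ is the Kullback--Leibler divergence. An upper bound equal to $+\infty$ is regarded as trivially true.

\subsection{Single task}

For a distribution $\cD$ on $\mathcal Z$ and a sample $S=(z_1,\dots,z_m)$, write
\[
er(h,\cD)=\E_{z\sim\cD}\,\ell(h,z),\qquad
\her(h,S)=\frac1m\sum_{j=1}^m\ell(h,z_j).
\]
Their averages over $h\sim Q$ are $er(Q,\cD)$ and $\her(Q,S)$. For nonnegative arguments, define
\[
v(\mu)=\min\{\mu,1/4\},\qquad
\Phi(q,\varepsilon)=q+\min\Big\{\varepsilon+\sqrt{\varepsilon(\varepsilon+2q)},\ \sqrt{\varepsilon/2}\Big\}.
\]
Both functions are nondecreasing and concave. For $\Phi$, note that $\sqrt{\varepsilon(\varepsilon+2q)}$ is the geometric mean of two linear functions.

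The first lemma is Hoeffding's computation \cite{hoeffding}, with the dependence on the mean retained.

\begin{lemma}\label{lem:mgf}
(Exponential moment). If $X\in[0,1]$ has mean $\mu$, then for every $t\ge0$,
\[
\E\exp\big(t(\mu-X)-t^2v(\mu)/2\big)\le1 .
\]
\end{lemma}
\begin{IEEEproof}
By convexity, $\log\E e^{-tX}\le\psi(t):=\log(1-\mu+\mu e^{-t})$. We have $\psi(0)=0$, $\psi'(0)=-\mu$ and $\psi''(t)=u(1-u)$, where $u=\mu e^{-t}/(1-\mu+\mu e^{-t})\in[0,\mu]$. Hence $\psi''\le v(\mu)$ on $[0,\infty)$, and $\psi(t)\le-t\mu+t^2v(\mu)/2$.
\end{IEEEproof}

The second is the Donsker--Varadhan inequality.

\begin{lemma}\label{lem:dv}
(Change of measure). For distributions $\rho,\pi$ and a bounded function $F$,
\[
\E_\rho F\le D(\rho\|\pi)+\log\E_\pi e^F .
\]
\end{lemma}
\begin{IEEEproof}
We may assume that the divergence is finite. With $f={\rm d}\rho/{\rm d}\pi$, Jensen's inequality gives $\E_\rho(F-\log f)\le\log\E_\rho(e^F/f)\le\log\E_\pi e^F$.
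\end{IEEEproof}

\subsection{Meta-learning}

The model is that of \cite{amit,liu}. There are $n\ge2$ independent tasks. Task $i$ is generated by drawing $(\cD_i,m_i)$ from an environment $\tau$, with $m_i\ge1$, and then drawing $S_i\sim\cD_i^{m_i}$. A fixed {\it base learner} maps a sample $S$ and a prior $P$ on $\mathcal H$ to a posterior $Q(S,P)$. The {\it hyper-prior} $\cP$ is a fixed distribution over priors. A {\it hyper-posterior} $\cQ$ is any distribution over priors, and it may depend on the data. Its generalization error is
\[
er(\cQ,\tau)=\E_{P\sim\cQ}\,\E_{(\cD,m)\sim\tau}\,\E_{S\sim\cD^m}\,er\big(Q(S,P),\cD\big).
\]
The {\it environment-complexity term} of \cite{amit,liu} is
\[
G(\cQ)=\sqrt{\frac{D(\cQ\|\cP)+\log(2n/\delta)}{2(n-1)}} .
\]

\section{PAC-Bayes meta-learning bounds}\label{sec:main}

We first prove one single-task bound and then use it at both levels of the model.

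\subsection{PAC-Bayes variational bound}

The following statement is known \cite{dziugaite} as a consequence of the relative entropy bound. We prove it directly, by treating the parameter $t$ of Lemma~\ref{lem:mgf} as part of the hypothesis.

\begin{lemma}\label{lem:single}
(Single-task variational bound). Fix a prior $P$, an integer $m\ge1$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $S\sim\cD^m$, every posterior $Q$ satisfies
\[
er(Q,\cD)\le\Phi\big(\her(Q,S),\varepsilon\big),\qquad
\varepsilon=\frac{D(Q\|P)+\log(2\sqrt m/\delta)}{m}.
\]
\end{lemma}
\begin{IEEEproof}
Let $U$ be the uniform distribution on $[0,4]$, and put
\[
F(h,t)=m\Big[t\big(er(h,\cD)-\her(h,S)\big)-\frac{t^2}{2}\,v\big(er(h,\cD)\big)\Big].
\]
Lemma~\ref{lem:mgf} and independence give $\E_Se^{F(h,t)}\le1$ for each $(h,t)$. By Fubini's theorem and Markov's inequality, $\E_{P\times U}e^F\le1/\delta$ with probability at least $1-\delta$. Fix such a sample and any $Q$, and write $p=er(Q,\cD)$, $q=\her(Q,S)$ and $g=p-q$.

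We may assume $g>0$. Then $t_*=g/v(p)$ lies in $[0,4]$, because $p/v(p)=\max\{1,4p\}$. Using the concavity of $v$, completing the square, and using $v\le1/4$, we get
\begin{equation}\label{eq:square}
\E_{h\sim Q}F(h,t)\ \ge\ m\Big[tg-\frac{t^2}{2}v(p)\Big]\ \ge\ \frac{mg^2}{2v(p)}-\frac m8(t-t_*)^2 .
\end{equation}
Let $V$ be uniform on a subinterval of $[0,4]$ that has length $4/\sqrt m$ and contains $t_*$. Then
\begin{equation}\label{eq:window}
D(V\|U)=\log\sqrt m,\qquad
\frac m8\,\E_{t\sim V}(t-t_*)^2\le\frac m8\cdot\frac{16}{3m}=\frac23<\log2,
\end{equation}
since the mean square is largest when $t_*$ is an endpoint. Average (\ref{eq:square}) over $t\sim V$, and apply Lemma~\ref{lem:dv} to $Q\times V$ and $P\times U$:
\[
\frac{mg^2}{2v(p)}-\log2\ \le\ \E_{Q\times V}F\ \le\ D(Q\|P)+\log\sqrt m+\log\frac1\delta .
\]
Thus $g^2\le2\varepsilon v(p)$. From $v(p)\le1/4$ we get $g\le\sqrt{\varepsilon/2}$. From $v(p)\le q+g$ we get $(g-\varepsilon)^2\le\varepsilon(\varepsilon+2q)$. Together these give $p\le\Phi(q,\varepsilon)$.
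\end{IEEEproof}

\subsection{Extended PAC-Bayes bounds for meta-learning}

For a prior $P$ and a sample $S$ of size $m$, define the {\it certificate}
\begin{equation}\label{eq:cert}
C(P,S)=\min\Big\{1,\ \Phi\Big(\her\big(Q(S,P),S\big),\ \frac{D(Q(S,P)\|P)+\log(4n\sqrt m)}{m}\Big)\Big\}.
\end{equation}
This is the bound of Lemma~\ref{lem:single} at failure probability $1/(2n)$, clipped at $1$. It takes values in $[0,1]$, so it can serve as the loss of the ``hypothesis'' $P$ on the ``example'' $S$.

\begin{theorem}\label{thm:main}
(Meta-learning certificate bound). For any $\delta\in(0,1]$, with probability at least $1-\delta$, every hyper-posterior $\cQ$ satisfies
\begin{equation}\label{eq:main}
er(\cQ,\tau)\le\frac1n\sum_{i=1}^n\E_{P\sim\cQ}\,C(P,S_i)+G(\cQ).
\end{equation}
\end{theorem}
\begin{IEEEproof}
{\bf Step 1:} Fix $P$ and $(\cD,m)$. By Lemma~\ref{lem:single}, the difference $er(Q(S,P),\cD)-C(P,S)$ is positive with probability at most $1/(2n)$. It never exceeds $1$, so its mean is at most $1/(2n)$. Averaging over $(\cD,m)\sim\tau$ and $P\sim\cQ$ gives
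\begin{equation}\label{eq:step1}
er(\cQ,\tau)\le\E_{P\sim\cQ}\,\E_S\,C(P,S)+\frac1{2n},
\end{equation}
where $S$ is the sample of a fresh task. This inequality is deterministic and holds for every $\cQ$.

{\bf Step 2:} The samples $S_1,\dots,S_n$ are independent copies of $S$. Apply Lemma~\ref{lem:single} to these $n$ examples, with loss $C$ and prior $\cP$. With probability at least $1-\delta$, every $\cQ$ satisfies
\begin{equation}\label{eq:step2}
\E_{P\sim\cQ}\,\E_S\,C(P,S)\le\frac1n\sum_{i=1}^n\E_{P\sim\cQ}\,C(P,S_i)+s,\qquad
s=\sqrt{\frac{D(\cQ\|\cP)+\log(2\sqrt n/\delta)}{2n}} .
\end{equation}
Finally, convexity of the square, with weights $1-1/n$ and $1/n$, and the inequality $1-1/n\le\log n$ give
\begin{equation}\label{eq:absorb}
\Big(s+\frac1{2n}\Big)^2\le\frac{ns^2}{n-1}+\frac1{4n}\le\frac{ns^2}{n-1}+\frac{\log n}{4(n-1)}=G(\cQ)^2 .
\end{equation}
Combining (\ref{eq:step1})--(\ref{eq:absorb}) proves (\ref{eq:main}).
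\end{IEEEproof}

Theorems 1--3 of \cite{liu} are relaxations of (\ref{eq:main}). To state them, put
\[
q_i=\E_{P\sim\cQ}\,\her\big(Q(S_i,P),S_i\big),\qquad
K_i=\E_{P\sim\cQ}\,D\big(Q(S_i,P)\|P\big),
\]
\[
\varepsilon_i=\frac{D(\cQ\|\cP)+K_i+\log(4n\sqrt{m_i}/\delta)}{m_i}.
\]

\begin{theorem}\label{thm:liu}
(Meta-learning $\lambda$, quadratic and variational bounds \cite{liu}). For any $\delta\in(0,1]$, with probability at least $1-\delta$, every $\cQ$ and every $\lambda\in(0,2)$ satisfy
\begin{align}
er(\cQ,\tau)&\le\frac1n\sum_{i=1}^n\frac{q_i+\varepsilon_i/\lambda}{1-\lambda/2}+G(\cQ),\label{eq:lambda}\\
er(\cQ,\tau)&\le\frac1n\sum_{i=1}^n\Big(\sqrt{q_i+\varepsilon_i/2}+\sqrt{\varepsilon_i/2}\Big)^2+G(\cQ),\label{eq:quad}\\
er(\cQ,\tau)&\le\frac1n\sum_{i=1}^n\Big(q_i+\min\Big\{\varepsilon_i+\sqrt{\varepsilon_i(\varepsilon_i+2q_i)},\ \sqrt{\varepsilon_i/2}\Big\}\Big)+G(\cQ).\label{eq:var}
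\end{align}
\end{theorem}
\begin{IEEEproof}
Since $\Phi$ is concave and nondecreasing, Jensen's inequality gives $\E_{P\sim\cQ}C(P,S_i)\le\Phi(q_i,\varepsilon_i)$. So (\ref{eq:main}) implies (\ref{eq:var}). The other two bounds follow from
\[
\Phi(q,\varepsilon)\le q+\varepsilon+\sqrt{\varepsilon(\varepsilon+2q)}
=\Big(\sqrt{q+\varepsilon/2}+\sqrt{\varepsilon/2}\Big)^2
\le\frac{q+\varepsilon/2}{1-\lambda/2}+\frac{\varepsilon/2}{\lambda/2}
=\frac{q+\varepsilon/\lambda}{1-\lambda/2},
\]
where the second inequality is again convexity of the square.
\end{IEEEproof}

Inequalities (\ref{eq:quad}) and (\ref{eq:var}) are exactly Theorems 2 and 3 of \cite{liu}. Their Theorem 1, with $\lambda_0=\lambda$ as in its proof, has $(1-\lambda/2)^2$ in the denominator. It therefore follows from (\ref{eq:lambda}).

\section{PAC-Bayes bounds with data-dependent prior}\label{sec:dp}

A prior may be learned on one part of a sample if the bound is evaluated on the rest \cite{parrado}. Suppose that a task is a triple $(\cD,k,m)\sim\tau$, and that its sample $S$ consists of independent parts $R\sim\cD^k$ and $S\backslash R\sim\cD^m$. A fixed rule, such as empirical risk minimization on $R$ started from $P$, produces an adapted prior $A(R,P)$. The base learner may use both parts, and the same procedure is run on the new task. In this section,
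\[
m_i=|S_i\backslash R_i|,\qquad
q_i=\E_{P\sim\cQ}\,\her\big(Q(S_i,P),S_i\backslash R_i\big),\qquad
K_i=\E_{P\sim\cQ}\,D\big(Q(S_i,P)\|A(R_i,P)\big).
\]

\begin{theorem}\label{thm:dp}
(Meta-learning bound with data-dependent prior). Theorem~\ref{thm:liu} holds with these definitions. In particular, if all $m_i\ge2$, then with probability at least $1-\delta$, every $\cQ$ satisfies
\begin{equation}\label{eq:dp}
er(\cQ,\tau)\le\frac1n\sum_{i=1}^n\Bigg(q_i+\sqrt{\frac{D(\cQ\|\cP)+K_i+\log(2nm_i/\delta)}{2(m_i-1)}}\Bigg)+G(\cQ).
\end{equation}
\end{theorem}
\begin{IEEEproof}
In (\ref{eq:cert}), measure the empirical error on $S\backslash R$ and the divergence from $A(R,P)$. In Step 1, fix $R$ as well. The prior $A(R,P)$ is then fixed and $S\backslash R\sim\cD^m$, so Lemma~\ref{lem:single} applies. Step 2 and the proof of Theorem~\ref{thm:liu} are unchanged.

For (\ref{eq:dp}), let $a_i\ge\log8$ be the numerator under its square root, so that $m_i\varepsilon_i=a_i+\log(2/\sqrt{m_i})$. The quantity $(m_i-1)\log(2/\sqrt{m_i})$ is at most $\log 2$ for $m_i\in\{2,3\}$ and is nonpositive for $m_i\ge4$. It is thus at most $a_i$, which is equivalent to $\varepsilon_i\le a_i/(m_i-1)$. Now use (\ref{eq:var}).
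\end{IEEEproof}

Theorem 4 of \cite{liu} is the case in which $A(R,P)=P$ and the base learner reads only $S\backslash R$. There the sets $R_i$ initialize the hyper-posterior, which is permitted because (\ref{eq:dp}) holds for every $\cQ$.

The statement in \cite{liu} does not redefine $m_i$ after the split. It must be read as $|S_i\backslash R_i|$, because the bound is false with $m_i=|S_i|$. To see this, take $\mathcal Z=\mathcal H=\{0,1\}$, $\ell(h,z)=\mathbf 1\{h\ne z\}$ and uniform $\cD$. Let $\cP=\cQ$ be the point mass at the uniform prior, and let $n=|S_i|=100$, $|R_i|=99$ and $\delta=0.1$. If the learner outputs the single held-out example, then $q_i=0$, $K_i=\log2$ and $er(\cQ,\tau)=1/2$. With $m_i=100$, the right-hand side of (\ref{eq:dp}) would always be
\[
\sqrt{\log(400000)/198}+\sqrt{\log(2000)/198}<0.46 .
\]

\section{Comparison of various PAC-Bayes proofs}\label{sec:comp}

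The proof in \cite{liu} takes the single-task theorems as given. Table~\ref{tab} lists what it requires once those theorems are proved, and what replaces each part here. Both arguments use Jensen's inequality, Markov's inequality and the change of measure.

\begin{table}[ht]
\centering
\caption{Ingredients of a complete proof of the meta-learning variational bound.}\label{tab}
\begin{tabular}{p{3cm}p{7.2cm}p{5cm}}
\toprule
Purpose & Proof in \cite{liu}, through \cite{maurer04,germain,amit} & Present proof\\
\midrule
Constant $2\sqrt m$ & Bernoulli comparison on $[0,1]^m$, Stirling's formula with remainder, a Riemann sum for a beta integral, computation for $m<8$ & The interval computation (\ref{eq:window})\\[3pt]
Two branches of $\Phi$ & Convexity of the binary relative entropy, Pinsker's inequality, refined Pinsker inequality & Lemma~\ref{lem:mgf} and the square in (\ref{eq:square})\\[3pt]
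Task level & Pairs $(P,h)$ as hypotheses, chain rule for the divergence & The average (\ref{eq:step1})\\[3pt]
Environment level & McAllester's theorem & Lemma~\ref{lem:single} again\\[3pt]
Combination & Union bound over $n+1$ events & One event and (\ref{eq:absorb})\\
\bottomrule
\end{tabular}
\end{table}

The framework of \cite{rezazadeh} recovers the $\lambda$ bound through the same exponential moment of the binary relative entropy. The routes through \cite{willems,jang} replace the first row by a redundancy or regret theorem and leave the other rows in place. The grid argument of \cite{zakerinia24} is elementary, but it gives a bound of square-root type and does not give the fast branch of (\ref{eq:var}). Our saving at the single-task level comes from never establishing the relative entropy bound, since only its consequence $g^2\le2\varepsilon v(p)$ is needed.

The conclusion is also stronger. If all tasks have $m$ examples and $D(\cQ\|\cP)\ge2m$, then $\varepsilon_i\ge2$, and the right-hand side of (\ref{eq:var}) exceeds $1$ for every $n$. In (\ref{eq:main}), this divergence appears only in $G(\cQ)$, where it is divided by $2(n-1)$.

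\section{Conclusions and future work}\label{sec:con}

The four meta-learning bounds of \cite{liu} follow from two applications of one single-task lemma. That lemma needs only Hoeffding's computation and a uniform posterior on a short interval. Using the clipped single-task bound as the meta-level loss removes the union bound, and it removes $D(\cQ\|\cP)$ and $\delta$ from the task-level terms.

The right-hand side of (\ref{eq:main}) depends only on observed data, so it could replace the training objectives of \cite{liu}. Whether this improves the learned priors remains to be tested.

\end{document}
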